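# A Short Proof of the Welfare Theorem for the Multi-Region Power Flow Game

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the power flow game of Chasparis, Rantzer and Jörnsten, consumers choose demands and generators choose phase angles in a lossless DC network, at the optimal nodal prices. Their main theorem relates the Nash equilibria of this game to the social welfare maximizers. We give a short proof, based on conservation of energy, for strictly concave, continuously differentiable utilities. It shows that the maximizers are exactly the Nash equilibria at which no generator is held back by its upper phase bound. The original positivity hypotheses are not needed. The condition on the phase bound is absent from the original statement but is tacitly used in its proof, and a three-node example shows that the statement is false without it. The condition can be dropped if the optimum is uncongested, or if line limits are left out of the generators' action sets.

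## I. INTRODUCTION

Nodal prices are meant to lead self-interested participants of an electricity market to the optimal dispatch. Chasparis, Rantzer and Jörnsten [1] study this question when each region controls its own phase angle. For quadratic utilities and costs, with prices equal to Kuhn-Tucker coefficients, their main result [1, Theorem 6.1] asserts that:

- a) a social welfare maximizer with positive production or demand at every node is a Nash equilibrium;
- b) a Nash equilibrium with positive production at every node is a social welfare maximizer.

The proof in [1], which is the only one we know of, rests on a network identity for the multipliers, explicit formulas for the optimal dispatch and a classification of prices into three cases. It then checks derivatives case by case and differentiates a reduced Lagrangian.

This paper uses one inequality and one observation instead. The inequality shows that the optimal dispatch gives every participant its preferred quantity, which yields a). The observation is that *a generator producing too much can cut back, unless its angle is at the upper bound*. Apart from that exception, nobody overproduces at an equilibrium. Since total production equals total demand, nobody underproduces either.

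The exception is real: b), read literally with the action sets of [1], is false (Example 5.1). The proof in [1] equates marginal cost with price at the equilibrium, although this identity was established only for maximizers. We prove b) under a condition that this identity implies and that is also necessary for the conclusion. Hence every instance in which the original statement is true is covered. We also prove the statement with no added condition when line limits do not restrict the generators' deviations, which is how the proofs in [1] treat them.

The inequality is the standard Lagrangian argument [2, Section 28], familiar from the study of competitive equilibria in power markets, e.g., [3], [4], [5]. It does not give b), because a generator here can reach only an interval of outputs that depends on its neighbors. Games with such coupled action sets often have inefficient equilibria [6], [7]. Our observation is in the spirit of fixed-price equilibrium theory, where at most one side of a market is rationed (see, e.g., [8]). For active phase bounds we use the classical discrete maximum principle (see, e.g., [9]). None of these works is needed to check the proofs.

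Section II fixes terminology. Section III states the welfare problem and proves the only lemma, and Section IV recalls the decomposition. Section V proves the theorem and examines active phase bounds. Section VI concludes.

## II. TERMINOLOGY

### A. Graph

The network is a finite undirected graph on a node set $\mathcal I$. As is implicit in [1], no node is isolated. We write $j\sim i$ when $j\neq i$ is linked to $i$. Each link has an admittance magnitude $y_{ij}=y_{ji}>0$ and limits $t_{ij}$, $t_{ji}$ for its two directions.

### B. Game

An agent's action set may depend on the actions of the others. A profile is *admissible* if every action lies in its action set. It is a *Nash equilibrium* if it is admissible and no agent has an action in its action set that gives it higher utility.¹ It is *efficient* if it maximizes the sum of the utilities over admissible profiles.

> ¹ Below, each agent maximizes a concave differentiable function on an interval, so this agrees with the first-order definition by better replies in [1]. An agent whose interval is a single point is understood to have no better reply.

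## III. SOCIAL WELFARE OPTIMIZATION

### A. DC model

Node $i$ has production $p_i\ge0$, demand $d_i\ge 0$ and a phase angle $\phi_i$ in a closed interval $\Phi_i$ with endpoints $\underline\phi_i\le\bar\phi_i$, which may be infinite. Let $X$ be the product of these ranges. With the sign convention of [1], the flow from $i$ to $j$ is

$$p_{ij}\triangleq y_{ij}(\phi_j-\phi_i)=-p_{ji}.$$

The problem (SW-DC) is to maximize $W\triangleq\sum_i[f_i(d_i)-g_i(p_i)]$ over $(p,d,\phi)\in X$ subject to

$$p_i=d_i+\sum_{j\sim i}p_{ij}\quad\text{for all } i, \tag{1}$$

$$p_{ij}\le t_{ij}\quad\text{for all } i \text{ and all } j\sim i. \tag{2}$$

Its solutions are the *social welfare maximizers*. Summing (1) over $i$ gives conservation of energy:

$$\sum_i p_i=\sum_i d_i. \tag{3}$$

Throughout, we assume that $f_i$ and $-g_i$ are strictly concave and continuously differentiable on $[0,\infty)$, and that a maximizer exists. This covers every feasible instance of the model in [1], where the $\Phi_i$ are bounded and

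$$f_i(d_i)=\zeta_id_i-\tfrac12\eta_id_i^2,\qquad g_i(p_i)=\beta_ip_i+\tfrac12\gamma_ip_i^2$$

with positive coefficients.

### B. Social welfare maximizers

The Lagrangian is

$$L\triangleq W+\sum_i\lambda_i\Big(p_i-d_i-\sum_{j\sim i}p_{ij}\Big)+\sum_i\sum_{j\sim i}\mu_{ij}(t_{ij}-p_{ij}).$$

Vectors $\lambda$ and $\mu\ge0$ are *Kuhn-Tucker coefficients* if $\sup_XL$ equals the optimal value of (SW-DC). As in [1, Theorem 6.1], such coefficients are given, and we keep them fixed. Put

$$U_i(s)\triangleq f_i(s)-\lambda_is,\qquad V_i(s)\triangleq\lambda_is-g_i(s).$$

Then

$$L=\sum_iU_i(d_i)+\sum_iV_i(p_i)+R(\phi), \tag{4}$$

where $R$ depends on $\phi$ alone.

**Lemma 3.1 (Preferred quantities):** *Let $\hat x=(\hat p,\hat d,\hat\phi)$ be a social welfare maximizer. Then $\hat d_i$ and $\hat p_i$ are the unique maximizers on $[0,\infty)$ of $U_i$ and $V_i$, respectively.*

*Proof:* Since $\hat x$ is feasible and $\mu\ge0$, we have $L(\hat x)\ge W(\hat x)=\sup_XL$. So $\hat x$ maximizes the sum (4) over the product set $X$, and therefore maximizes each term. Strict concavity gives uniqueness. ■

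From now on, $\hat x$ denotes a fixed maximizer and $\hat p_{ij}$ its flows.

## IV. DECOMPOSITION

The *power flow game* (PFG) of [1] has two agents at each node. An action profile is a pair $(d,\phi)$, and production is then defined by (1).

### A. The consumers' objective

Consumer $i$ chooses $d_i\in[0,\infty)$ and receives $U_i(d_i)$.

### B. The generators' objective

Generator $i$ receives $V_i(p_i)$ and chooses its angle in the interval

$$\mathcal F_i\triangleq\{\phi_i\in\Phi_i:\ p_i\ge0,\ \ p_{ij}\le t_{ij}\text{ for all }j\sim i\}.$$

As in [1, Section V-B], this set limits only the flows *out of* $i$. The limit on $p_{ji}$ belongs to $\mathcal F_j$. A profile $(d,\phi)$ is admissible exactly when $(p,d,\phi)$ is feasible for (SW-DC).

## V. POWER FLOW GAME

### A. Preliminaries

**Definition 5.1 (Capped generator):** *Generator $i$ is capped at a profile if $\phi_i=\bar\phi_i$, $p_i>0$ and $V_i'(p_i)<0$.*

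A capped generator sells at a price below marginal cost and has its angle at the upper bound. In particular, generator $i$ is not capped if $\phi_i<\bar\phi_i$. Nor is it capped if $g_i'(p_i)=\lambda_i$, which is the identity used in [1].

### B. Social welfare maximizers vs Nash equilibria

**Theorem 5.1:** *Under the assumptions of Section III, consider the (PFG) at the Kuhn-Tucker prices $\lambda$.*

1. *If $(p,d,\phi)$ is a social welfare maximizer, then $(d,\phi)$ is a Nash equilibrium with no capped generator.*
2. *If $(d,\phi)$ is a Nash equilibrium with no capped generator, and $p$ is given by (1), then $(p,d,\phi)$ is a social welfare maximizer.*

Thus the upper phase bounds are all that separates the two notions. When the angles are unbounded above, the notions coincide.

*Proof:* 1) The profile is admissible. By Lemma 3.1, each agent already receives the maximum of its function $U_i$ or $V_i$ over $[0,\infty)$, so none can improve. Also $V_i'(p_i)=0$ whenever $p_i>0$, so no generator is capped.

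2) Each consumer maximizes $U_i$, so $d=\hat d$ by Lemma 3.1.

Suppose that $p_i>\hat p_i$ for some $i$. Then $p_i>0$, and $V_i'(p_i)<0$ by strict concavity. As generator $i$ is not capped, $\phi_i<\bar\phi_i$. Raising $\phi_i$ slightly lowers every outflow $p_{ij}$, and hence $p_i$. This move stays in $\mathcal F_i$ and increases $V_i$, a contradiction.

So $p_i\le\hat p_i$ for all $i$. By (3),

$$\sum_ip_i=\sum_id_i=\sum_i\hat d_i=\sum_i\hat p_i,$$

and hence $p=\hat p$. The feasible allocation $(p,d,\phi)$ therefore has the same welfare as $\hat x$. ■

The conclusions of [1, Theorem 6.2] follow for these equilibria, without its hypothesis $\beta_i<\lambda_i<\zeta_i$.

**Corollary 5.1:** *The map $(d,\phi)\mapsto(p,d,\phi)$ is a bijection from the Nash equilibria with no capped generator onto the social welfare maximizers. All these equilibria are efficient, and each agent has the same utility at all of them.*

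*Proof:* The bijection is Theorem 5.1. By Lemma 3.1, the utilities are $\max U_i$ and $\max V_i$, which no admissible profile exceeds. ■

### C. Active phase bounds

The proof of the main theorem is complete. We now show that its condition cannot be deleted in general, and then give two settings in which it can.

**Example 5.1 (A suboptimal equilibrium):** Take the path $1-2-3$ with unit admittances, limits $t_{12}=t_{21}=3$ and $t_{23}=t_{32}=1$, and $\Phi_i=[-M,M]$ for any $M\ge2$. Let

$$g_i(s)=s+\tfrac12s^2,\qquad f_i(s)=\zeta_is-\tfrac12s^2,\qquad\zeta=(11,6,12).$$

Set $\lambda=(5,5,6)$, $\mu_{23}=1$, and all other $\mu_{ij}=0$. Then $R\equiv1$ in (4), so $L$ is maximized over $X$ at

$$\hat p=(4,4,5),\qquad\hat d=(6,1,6),\qquad\hat\phi=(1,-1,0).$$

This allocation is feasible and has $L=W=66$. Since $W\le L$ at all feasible points, it is a maximizer and $\lambda,\mu$ are Kuhn-Tucker coefficients.

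Now let $d=\hat d$ and $\phi=(M,M-1,M)$. Then $p_{21}=p_{23}=1$ and $p=(5,3,5)$. The consumers are at their optima, and the generators have the following options.

| $i$ | $\mathcal F_i$ | reachable outputs | preferred output $\hat p_i$ | actual output $p_i$ |
|---|---|---|---|---|
| 1 | $[M-4,M]$ | $[5,9]$ | 4 | 5 |
| 2 | $[M-1,M]$ | $[1,3]$ | 4 | 3 |
| 3 | $[M-2,M]$ | $[5,7]$ | 5 | 5 |

Each generator has the reachable output nearest to its preferred one, so $(d,\phi)$ is a Nash equilibrium. All productions are positive and $\beta_i<\lambda_i<\zeta_i$ for all $i$, yet $W=65$. Hence [1, Theorem 6.1(2)] and [1, Theorem 6.2] fail as printed.

The example does not rely on large angles. Multiplying the admittances by a constant, and dividing all angles and phase bounds by it, changes no flow.

**Proposition 5.1 (No condition on the angles):** *Under the assumptions of Section III, the Nash equilibria at the prices $\lambda$ correspond exactly to the social welfare maximizers in each of the following cases:*

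1. *the optimum is uncongested, i.e., $\hat p_{ij}<t_{ij}$ for all $i$ and $j\sim i$;*
2. *the limits $p_{ij}\le t_{ij}$ are removed from the sets $\mathcal F_i$ but kept in (SW-DC).*

In both cases, therefore, [1, Theorem 6.1] holds as stated, and even without its positivity hypotheses.

*Proof:* Maximizers are equilibria by Lemma 3.1, as before. Conversely, let $(d,\phi)$ be an equilibrium, so that $d=\hat d$. With $\delta\triangleq\phi-\hat\phi$,

$$p_{ij}-\hat p_{ij}=y_{ij}(\delta_j-\delta_i),\qquad p_i-\hat p_i=\sum_{j\sim i}y_{ij}(\delta_j-\delta_i). \tag{5}$$

Suppose that $\delta$ is not constant on some connected component. Within that component, choose a node $k$ that minimizes $\delta$ and has a neighbor with a larger value. Choose also a node $i$ that maximizes $\delta$ and has a neighbor with a smaller value. By (5), $p_k>\hat p_k$ and $p_i<\hat p_i$.

Generator $k$ would gain by raising its angle, as in the proof of Theorem 5.1, so $\phi_k=\bar\phi_k$. Hence $\delta_i>\delta_k\ge0$, which gives $\phi_i>\underline\phi_i$. Lowering $\phi_i$ slightly raises $p_i$ toward $\hat p_i$ and increases $V_i$. This move stays in $\mathcal F_i$: in case 1, (5) gives $p_{ij}\le\hat p_{ij}<t_{ij}$ for all $j\sim i$, and in case 2 there is no line limit to respect. This contradicts equilibrium.

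So $\delta$ is constant on each component. By (5), all flows and productions agree with those of $\hat x$, and $(p,d,\phi)$ is feasible and optimal. ■

## VI. CONCLUSIONS AND FUTURE WORK

For strictly concave, continuously differentiable utilities at Kuhn-Tucker prices, the social welfare maximizers are the Nash equilibria with no capped generator. The proof uses only two properties of the network: flows cancel in pairs, and a generator can lower all of its outflows at once. Transmission losses destroy the first property. Making a generator responsible for its inflows as well can destroy the second. Either extension would need a further argument.
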